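\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\POD}{POD}

\title{Convergence rates of one-step and two-step Newton POD bases\\
for a cubic heat equation with discontinuous actuators}
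\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manns and Ulbrich build proper orthogonal decomposition (POD) bases for
semilinear control problems from the impulse responses of one or two simplified
Newton steps. Their error bounds contain the error of the Newton iterate, which
does not decrease when the basis grows. We study the convergence of the bases
themselves for the cubic heat equation, started and linearized at zero.
In dimensions $d\le 3$, for actuators with flat jumps and bounded controls that
satisfy a nondegeneracy condition, the one-step basis of size $n$ has an
$L^2(0,T;H^1_0)$ error of at least $cn^{-7/4}$.

On an interval, for interior step function actuators with almost any jump
positions, we find the sharp rates of both bases. The rate $n^{-7/4}$ is
attained, so the one-step basis can be asymptotically worse than quadratic finite
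elements. The two-step basis is larger by only a constant factor. At size $N$ its
error is at most $C\exp(-c\sqrt N)$ on every bounded set of controls, however
large, and no linear space improves the order $\sqrt N$.
\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) compresses snapshots of an evolution
equation into a small basis, on which the equation is then solved by a Galerkin
method; see Kunisch and Volkwein \cite{KV}. The discarded singular values measure
how well the snapshots are reproduced. In optimal control, however, the basis is
used for controls that did not generate the snapshots.

For a linear equation with a scalar control this causes no difficulty, because
every trajectory is a convolution of the control with one impulse response.
Ghiglieri and Ulbrich \cite{GU} use impulse response snapshots to obtain a fixed
basis for model predictive control. Manns and Ulbrich \cite{MU} interpret such
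snapshots as a first Newton step for a semilinear equation and add a second,
simplified step. For a polynomial nonlinearity, this means multiplying the basis
vectors with each other and computing the impulse responses of the products. If
$y$ is the state and $y^{(k)}$ is the $k$th iterate, their estimates
\cite[Secs.\,3.5, 3.7, 4.1]{MU} have the form
\begin{equation}\label{eq:MU}
 \text{error of the $k$-step model}\le\|y-y^{(k)}\|+\text{POD truncation errors},
 \qquad k=1,2.
\end{equation}
The first term is independent of the basis size, and it is large for large
controls. Thus \eqref{eq:MU} does not say whether either basis converges. Nor does
it say whether the second step is better than keeping more vectors from the first.

Rates are known for linear equations. Grubi\v{s}i\'c and Kressner \cite{GK} and
Opmeer \cite{Op} prove that the Gramians of parabolic systems with finitely many
inputs have singular values of order at most $\exp(-c\sqrt n)$. For nonlinear
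maps, Cohen and DeVore \cite{CD} and Li and Zhang \cite{LZ} transfer Kolmogorov
widths from a parameter set to its holomorphic image. Zuyev et al.\ \cite{ZFB}
bound the widths of reachable sets by a linear contribution and a nonlinear
remainder. These results concern optimal spaces rather than those of
\cite{GU,MU}. Ma et al.\ \cite{MXZ} analyze the reuse of a POD basis for
semilinear equations at nearby parameters. We know of no convergence rate, and no
lower bound, for either Newton basis applied to the nonlinear equation.

\subsection{Contribution}

We consider the guiding example $\partial_ty-\Delta y+by^3=Fu$ of \cite{MU}, with
initial value and linearization point zero and without discretization. The
actuator $F$ has jumps, as the indicator function of a control region does. Errors
are measured in $L^2(0,T;H_0^1)$.

First, we prove the lower bound $cn^{-7/4}$ for the one-step basis of size $n$ in
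dimensions $d\le3$ (Theorem~\ref{thm:lower}). It requires a nondegeneracy
condition. This holds for every bounded nonzero control of one sign if $F$ is the
indicator function of an interior convex polytope ($d\ge2$) or of an off-center
interior interval ($d=1$). The reason is that the linearized equation responds in
the same way at all flat jumps of $F$, while the cubic term does not. A basis of
$n$ impulse response modes can tell the jumps apart only up to frequency
$O(\sqrt n)$.

Second, we determine the rates of both bases on an interval. Here $F$ is a step
function that vanishes near the boundary and satisfies a mild Diophantine
condition, for example $F=1_{(1,2)}$ on $(0,\pi)$. If all POD computations use
the singular value cutoff $\eps$, Theorems~\ref{thm:one} and~\ref{thm:two} give
the following worst-case errors over any ball of controls in $L^2(0,T)$.
\begin{center}
\begin{tabular}{llll}
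\hline
basis & size & error in terms of $\eps$ & error in terms of the size\\ \hline
one step & $n\asymp|\log\eps|^2$ & $\asymp|\log\eps|^{-7/2}$ & $\asymp n^{-7/4}$\\
two steps & $N\le Cn$ & $\le C\eps^{\theta}$ & $\exp(-\Theta(\sqrt N))$\\ \hline
\end{tabular}
\end{center}
The error constants and the exponent $\theta>0$ depend on the radius of the ball,
but the bases do not. Hence, for these actuators, the two-step space and its
Galerkin model satisfy an error bound with no Newton term. Further Newton steps
cannot improve the order $\sqrt N$.

The proofs use several classical tools: the biorthogonal functions of Fattorini
and Russell \cite{FR}, Angenent's parameter trick \cite{An}, geometric $hp$
approximation \cite{GB}, and Ehrenpreis cutoff functions \cite{Ho}. The new
ingredients are the test function of Lemma~\ref{lem:test} and the approximation
property of triple products in Proposition~\ref{prp:cubes}.

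\subsection{Structure of the paper}

Section~\ref{sec:setting} introduces the equation and the bases.
Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:one}
and~\ref{sec:two} analyze the one-step and the two-step basis on an interval.
Section~\ref{sec:conclusion} discusses the scope of the results.

\section{State equation and POD bases}\label{sec:setting}

Let $\Omega\subset\R^d$, $d\le3$, be a bounded domain that is convex or of class
$C^2$. We set $H=L^2(\Omega)$ and $W=H_0^1(\Omega)$ with
$(v,v')_W=\int_\Omega\nabla v\cdot\nabla v'$. Given $b,T>0$ and
$F\in L^\infty(\Omega)$, we consider
\begin{equation}\label{eq:state}
 \partial_ty-\Delta y+by^3=Fu,\qquad y|_{\partial\Omega}=0,\qquad y(0)=0.
\end{equation}
For $u\in L^2(0,T)$ there is a unique solution $y$ in
$L^2(0,T;H^2\cap W)\cap H^1(0,T;H)\hookrightarrow C([0,T];W)$; see
\cite[Sec.\,3.1]{MU}. For a finite-dimensional space $X\subset W$, let $\Pi_X$ be
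the $W$-orthogonal projection onto $X$, let $y_X$ be the Galerkin solution of
\eqref{eq:state} in $X$, and let
\[ \E(y,X)=\|y-\Pi_Xy\|_{L^2(0,T;W)}. \]
A lower bound on $\E(y,X)$ applies to every approximation with values in $X$.
Testing with $\partial_ty$ gives
\begin{equation}\label{eq:energy}
 \|\partial_ty\|_{L^2(0,t;H)}^2+\|y(t)\|_W^2\le\|F\|_H^2\|u\|_{L^2}^2,
\end{equation}
and $y_X$ obeys the same bound. The Dirichlet heat semigroup $S$ likewise satisfies
\begin{equation}\label{eq:linear}
 \Big\|\int_0^tS(t-s)f(s)\dd s\Big\|_W\le\|f\|_{L^2(0,T;H)}.
\end{equation}

At the linearization point zero, the impulse response is $w(t)=S(t)F$, and the two
Newton steps are
\[
 d^{(1)}(t)=\int_0^tw(s)u(t-s)\dd s,\qquad
 d^{(2)}(t)=-b\int_0^tS(t-s)\,d^{(1)}(s)^3\dd s.
\]
The snapshot operator $\Y:L^2(0,T)\to W$, $\Y\varphi=\int_0^T\varphi(t)w(t)\dd t$,
is compact. We denote its singular values by $\sigma_1\ge\sigma_2\ge\dots$ and its
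left singular vectors by $\psi^1,\psi^2,\dots$, and we set
$W_n=\spn\{\psi^1,\dots,\psi^n\}$.

For a compact operator $\mathcal K$ between Hilbert spaces, let
$\POD_\eps(\mathcal K)$ be the orthonormal family of left singular vectors whose
singular values exceed $\eps$. Its span $X$ has two properties:
\begin{align}
 &\dist(\mathcal K\varphi,X)\le\eps\|\varphi\|\quad\text{for all }\varphi,
 \label{eq:P1}\\
 &\text{every $v\in X$ equals $\mathcal K\varphi$ for some $\varphi$ with }
 \|\varphi\|\le\|v\|/\eps.\label{eq:P2}
\end{align}
The following is the algorithm of \cite[Sec.\,5]{MU} for our problem. It includes
the compression of the products suggested in \cite[Sec.\,3.6]{MU}.

\begin{algorithm}[two-step basis with cutoff $0<\eps\le1/2$]\label{alg}\mbox{}
\begin{enumerate}
\item Compute $\{\psi^1,\dots,\psi^n\}=\POD_\eps(\Y)$, with span $W^{(1)}_\eps$.
\item Compute $\{c_1,\dots,c_m\}=\POD_\eps(\mathcal P)$, with span $\CC_\eps$, where
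$\mathcal P:\R^{n^3}\to H$, $\mathcal Pa=\sum_{i,j,k}a_{ijk}\psi^i\psi^j\psi^k$.
\item Compute $\POD_\eps(\mathcal Z)$, with span $W^{(2)}_\eps$, where
$\mathcal Z:L^2(0,T)^m\to W$,
$\mathcal Z\varphi=\sum_j\int_0^T\varphi_j(t)S(t)c_j\dd t$.
\item Apply $\POD_\eps$ in $W$ to the operator whose columns are the basis vectors
from steps 1 and 3. Return the span $W^{(12)}_\eps$.
\end{enumerate}
\end{algorithm}

We write $L=\log(1/\eps)$. Positive constants $c,C,\theta$ may change from line to
line. They never depend on $\eps$, on a basis size, or on the auxiliary parameters
$K$ and $M$ below.

\section{Lower bounds}\label{sec:lower}

\subsection{The impulse response near a flat jump}

We call $\xi\in\Omega$ a \emph{flat jump point} of $F$ if there are Cartesian
coordinates $(x',z)\in\R^{d-1}\times\R$ centered at $\xi$, a ball
$B_{4r}=B_{4r}(\xi)\subset\Omega$, and numbers $F_0$ and $J\ne0$ such that
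$F=F_0+\frac J2\sgn z$ on $B_{4r}$. We write
$g_t(z)=(4\pi t)^{-1/2}e^{-z^2/(4t)}$.

\begin{lemma}\label{lem:local}
At a flat jump point, the function
$\tilde w=w-F_0-\frac J2\erf(z/(2\sqrt t))$ satisfies
$\|\tilde w(t)\|_{C^2(\overline{B_{2r}})}\le Ce^{-c/t}$ for $0<t\le T$.
\end{lemma}
\begin{proof}
In $B_{4r}$, the function $\tilde w$ is a bounded solution of the heat equation
with initial value zero. Let $\zeta\in C_c^\infty(B_{4r})$ equal one on $B_{3r}$.
Then $\zeta\tilde w$ solves the heat equation on $\R^d$ with the source
$\tilde w\Delta\zeta-2\nabla\cdot(\tilde w\nabla\zeta)$, which vanishes on
$B_{3r}$. In Duhamel's formula we put all derivatives on the Gaussian kernel.
These derivatives are $O(e^{-c/t})$ at distances at least $r$ and times at most $t$.
\end{proof}

\begin{lemma}\label{lem:sigma}
Let $F$ have a flat jump point. For every $n\ge1$ there is an $n$-dimensional
space $U_n\subset C_c^\infty(0,T)$ such that
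\[ \|\Y\varphi\|_W\ge e^{-C\sqrt n}\|\varphi\|_{H^1(0,T)}
   \quad\text{for all }\varphi\in U_n. \]
In particular, $\sigma_n\ge e^{-C\sqrt n}$.
\end{lemma}
\begin{proof}
It suffices to treat large $n$. Let $h=n^{-1/2}$ and $t_j=n^{-1}e^{-jh}$ for
$1\le j\le n$. From $(g_t,g_s)_{L^2(\R)}=(4\pi(t+s))^{-1/2}$ we obtain
\[
 \big(t_j^{1/4}g_{t_j},t_k^{1/4}g_{t_k}\big)_{L^2(\R)}
 =(4\pi)^{-1/2}\kappa((j-k)h),\qquad \kappa(s)=(2\cosh(s/2))^{-1/2}.
\]
Euler's beta integral and Stirling's formula give
$\hat\kappa(\omega)=\pi^{-1/2}|\Gamma(\frac14+i\omega)|^2\ge ce^{-4|\omega|}$.
For $a\in\R^n$ it follows that
\[
 \sum_{j,k}a_ja_k\kappa((j-k)h)\ge\frac1{2\pi}\int_{-\pi/h}^{\pi/h}
 \hat\kappa(\omega)\Big|\sum_ja_je^{ijh\omega}\Big|^2\dd\omega
 \ge ce^{-4\pi/h}|a|^2.
\]
Since $t_j\le1$, this yields
$\|\sum_ja_jg_{t_j}\|_{L^2(\R)}\ge e^{-C_1\sqrt n}|a|$.

Fix $0\le\varphi_0\in C_c^\infty(0,1)$ with integral one. Let
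$\delta=e^{-C_2\sqrt n}$ and $\varphi_j(t)=\delta^{-1}\varphi_0((t-t_j)/\delta)$.
On the support of $\varphi_j$ we have $t\le2/n$ and
$\|g_t-g_{t_j}\|_{L^2(\R)}\le C\delta t_n^{-5/4}$. Moreover,
$\partial_zw=Jg_t+\partial_z\tilde w$ on the cylinder
$\{|x'|<r,\ |z|<r\}\subset B_{2r}$. For $t\le 2/n$, both $\partial_z\tilde w$ and
$\|g_t\|_{L^2(|z|>r)}$ are $O(e^{-cn})$. Integrating over the cylinder, we find
\[
 \Big\|\Y\sum_ja_j\varphi_j\Big\|_W\ge
 \big(ce^{-C_1\sqrt n}-C\sqrt n\,(\delta t_n^{-5/4}+e^{-cn})\big)|a|
 \ge\tfrac c2e^{-C_1\sqrt n}|a|
\]
if $C_2$ and $n$ are large. Because
$\|\sum_ja_j\varphi_j\|_{H^1}\le C\sqrt n\,\delta^{-3/2}|a|$, the span of the
$\varphi_j$ has the required properties. The last claim follows from the
max-min principle.
\end{proof}

This limits the accuracy of every basis that is chosen before the control.

\begin{proposition}\label{prp:width}
Let $F$ have a flat jump point, and let $R>0$. There are $c,C>0$ such that every
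space $X\subset W$ of dimension $N\ge1$ satisfies
\[ \sup_{\|u\|_{L^2}\le R}\E(y,X)\ge ce^{-C\sqrt N}. \]
\end{proposition}
\begin{proof}
Choose $\varphi\in U_{N+1}$ with $\|\varphi\|_{H^1}=1$ and $\Pi_X\Y\varphi=0$. With
$D(t)=\int_0^tw(s)\dd s$ we have $\Y\varphi=-\int_0^T\varphi'D\dd t$. Hence
$\E(D,X)\ge\|\Y\varphi\|_W\ge\delta:=e^{-C\sqrt{N+1}}$. For the constant control
$u\equiv\eta>0$, the estimates \eqref{eq:energy} and \eqref{eq:linear} and the
embedding $W\hookrightarrow L^6$ give $\|y-\eta D\|_{L^2(0,T;W)}\le C\eta^3$. Thus
$\E(y,X)\ge\eta\delta-C\eta^3$. We take $\eta=c\sqrt\delta$ with $c$ small.
\end{proof}

\subsection{A test function that compares two jumps}

\begin{assumption}\label{ass:lower}
The control $u$ is bounded, and $F$ has flat jump points $\xi_1,\xi_2$ such that
$u(t)\big(y(t,\xi_1)^2-y(t,\xi_2)^2\big)\ne0$ on a set of times of positive measure.
\end{assumption}

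The point values are well defined. Indeed, $y$ is bounded by the comparison
principle. After extending $y$ and $u$ by zero to $t<0$, interior $L^p$ estimates
\cite[Ch.\,IV]{LSU} show that $y$ and $\nabla y$ are H\"older continuous on
$[0,T]\times\Omega'$ for every $\Omega'\Subset\Omega$.

\begin{lemma}\label{lem:test}
Let Assumption~\ref{ass:lower} hold. There are functions
$\ell_K\in C_c^\infty(\Omega)$, defined for large $K$, and a nonzero function
$q\in L^2(0,T)$ such that
\begin{enumerate}
\item[(a)] $\|\ell_K\|_W\le CK^{7/2}$,
\item[(b)] $|(\ell_K,w(t))_W|\le Ce^{-cK}$ for $0<t\le T$,
\item[(c)] $(\ell_K,y(\cdot))_W\to q$ in the sense of distributions on $(0,T)$ as
$K\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a common radius $r$ for which the balls $B_{4r}(\xi_i)$ are disjoint, and
let $J_i$ be the jump at $\xi_i$. Let $0\le\chi\in C_c^\infty(\{|x'|<r\})$ have
integral one; for $d=1$ this factor and the integrals in $x'$ are omitted. In the
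coordinates at $\xi_i$ we set
\[ q_i(t)=\int\chi(x')\,y(t,x',0)^2\dd x',\qquad q=3bu\,(q_1-q_2). \]
By continuity of $y$, we have $q\ne0$ if the support of $\chi$ is small.

Let $\phi$ be a real odd Schwartz function with $\hat\phi=0$ on $[-2,2]$ and
$\int_0^\infty\phi=1$. One can take the derivative of an even Schwartz function
with this spectral gap and value $-1$ at zero. Let $\zeta\in C_c^\infty(-r,r)$ be
even and equal to one near zero. We define
\[
 \phi_K(z)=K\phi(Kz)e^{-Kz^2}\zeta(z),\qquad
 \ell_{K,i}=J_i^{-1}\chi(x')\phi_K''(z),\qquad \ell_K=\ell_{K,1}-\ell_{K,2},
\]
where $\ell_{K,i}$ is written in the coordinates at $\xi_i$. The product rule gives
$\|\phi_K^{(j)}\|_{L^2}\le C_jK^{j+1/2}$, which proves (a).

For (b) we write $(\ell_K,w(t))_W=-(\Delta\ell_K,w(t))_H$. Let first $t\le1/K$, and
insert the decomposition of Lemma~\ref{lem:local} at both points. The constants
contribute nothing. The two error functions contribute equal amounts, which
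cancel. The remainders contribute at most $CK^Ce^{-c/t}\le Ce^{-c'K}$.

For $t\ge1/K$ we have
$|(\Delta\ell_K,w(t))_H|\le\|F\|_H\|S(1/K)\Delta\ell_K\|_H$. Up to time $1/K$, the
solution of the heat equation on $\R^d$ with initial value $\Delta\ell_K$ is
$O(e^{-cK})$ on $\partial\Omega$. By the maximum principle we may therefore replace
$S$ by the heat semigroup on $\R^d$. It remains to bound the $L^2$ norm of
\begin{equation}\label{eq:symbol}
 |\omega|^2\omega_z^2\,e^{-|\omega|^2/K}\hat\chi(\omega')\hat\phi_K(\omega_z),
 \qquad\omega=(\omega',\omega_z).
\end{equation}
Dropping $\zeta$ changes $\hat\phi_K$ uniformly by $O(e^{-cK})$ and turns it into
$\hat\phi(\cdot/K)*g_K$. Since $\hat\phi(\cdot/K)$ is bounded and vanishes on
$[-2K,2K]$, we obtain $|\hat\phi_K(\omega_z)|\le Ce^{-cK}$ for $|\omega_z|\le K$.
For $|\omega_z|\ge K$ we use $|\hat\phi_K|\le C$ and
$e^{-|\omega|^2/K}\le e^{-K/2}e^{-|\omega|^2/(2K)}$. Hence \eqref{eq:symbol} is
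$O(e^{-cK})$ in $L^2$, and (b) follows.

For (c) we compute the jump of $\partial_z^2y$ near $\xi_i$. The difference
$y-d^{(1)}$ solves a heat equation with the H\"older continuous source $-by^3$. By
the interior Schauder estimates \cite[Ch.\,IV]{LSU}, its second spatial
derivatives are continuous on $[0,T]\times\overline{B_{2r}}$. By
Lemma~\ref{lem:local}, the same holds for the convolution of $\tilde w$ with $u$ in
time. Consequently, for $z\ne0$,
\[
 \partial_z^2y=-\frac{J_i}2\sgn(z)\int_0^t\frac{|z|}{s}g_s(z)\,u(t-s)\dd s
 +\text{a continuous function}.
\]
There is no singular part at $z=0$, because $\partial_zy$ is continuous. The
kernels $s\mapsto|z|g_s(z)/s$ are probability densities on $(0,\infty)$ that
concentrate at zero as $z\to0$. Thus $\partial_z^2y$, viewed as a function with
values in $L^2(0,T)$, is bounded and has one-sided limits at $z=0$, with jump
$-J_iu$. It follows that
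$\partial_z^2(y^3)=3y^2\partial_z^2y+6y(\partial_zy)^2$ has the jump $-3J_iuy^2$.

For bounded $f$ with one-sided limits at zero, dominated convergence gives
$\int\phi_Kf\dd z\to f(0+)-f(0-)$. Two integrations by parts therefore yield
\[ (\ell_K,y)_H\to-u+u=0,\qquad(\ell_K,y^3)_H\to-3u(q_1-q_2)
   \qquad\text{in }L^2(0,T). \]
Moreover, $(\ell_K,F)_H=0$, because the contributions of the two points cancel.
Testing \eqref{eq:state} with $\ell_K$ gives
$(\ell_K,y)_W=-\partial_t(\ell_K,y)_H-b(\ell_K,y^3)_H$, which proves (c).
\end{proof}

\subsection{Error of the one-step basis}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:lower} hold. Then there is $c>0$, depending on $u$, such
that for all $n\ge1$ and $0<\eps\le1/2$,
\[ \E(y,W_n)\ge c\,n^{-7/4}\qquad\text{and}\qquad
   \E(y,W^{(1)}_\eps)\ge c\,|\log\eps|^{-7/2}. \]
\end{theorem}
\begin{proof}
By \eqref{eq:P2} and Lemma~\ref{lem:test}(b), every $v\in W^{(1)}_\eps$ satisfies
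$|(\ell_K,v)_W|\le Ce^{-cK}\eps^{-1}\|v\|_W$. We choose $K=2L/c$ and apply this to
the projection of $y(t)$. Together with Lemma~\ref{lem:test}(a), this gives
\[ \|(\ell_K,y)_W\|_{L^2(0,T)}\le CL^{7/2}\,\E(y,W^{(1)}_\eps)+C\eps. \]
By Lemma~\ref{lem:test}(c), the limit inferior of the left-hand side as
$\eps\to0$ is at least $\|q\|_{L^2}>0$. This proves the second claim for small
$\eps$, and hence for all $\eps\le1/2$ because the spaces are nested. By
Lemma~\ref{lem:sigma}, $W_n\subset W^{(1)}_\eps$ for $\eps=\frac12e^{-C\sqrt n}$,
which gives the first claim.
\end{proof}

The assumption holds for standard actuators and for controls of any size.

\begin{proposition}\label{prp:examples}
Let $u\ne0$ be bounded and of one sign. Then Assumption~\ref{ass:lower} holds in
the following cases.
\begin{enumerate}
\item[(a)] $\Omega=(0,\pi)$ and $F=1_{(\xi_1,\xi_2)}$, where $0<\xi_1<\xi_2<\pi$
and $\xi_1+\xi_2\ne\pi$.
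\item[(b)] $d\in\{2,3\}$ and $F=1_P$ for a compact convex polytope $P\subset\Omega$
with nonempty interior.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume $u\ge0$. Let $U(t)=\int_0^tu(s)\dd s$ and $t_0=\max\{t:U(t)=0\}$. By
the maximum principle, $0\le y\le U(t)$, and $y>0$ in $\Omega$ for $t>t_0$.

(a) By reflection we may assume $s=\xi_1+\xi_2<\pi$. On $(0,s/2)$, the function
$v(t,x)=y(t,s-x)-y(t,x)$ solves a homogeneous linear heat equation with a bounded
potential. It vanishes at $t=0$ and at $x=s/2$, and $v(t,0)=y(t,s)$. The strong
maximum principle gives $y(t,\xi_2)-y(t,\xi_1)=v(t,\xi_1)>0$ for $t>t_0$.

(b) As $t\downarrow0$, the value $w(t,x)$ tends to the Lebesgue density of $P$ at
$x$. Since $|y-d^{(1)}|\le bTU(t)^3$, the quotient $y(t,x)/U(t)$ has the same limit
as $t\downarrow t_0$. The density is $1/2$ at a relative interior point $\xi_1$ of
a facet, and it is smaller at a vertex $x$. Hence $y(t,\xi_1)>y(t,x)$ for some
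$t>t_0$ in the essential support of $u$. By continuity, the inequality persists
for nearby times if $x$ is replaced by a nearby relative interior point $\xi_2$ of
a facet.
\end{proof}

\section{The one-step basis on an interval}\label{sec:one}

\begin{assumption}\label{ass:1d}
Let $\Omega=(0,\pi)$. The actuator $F$ is a step function that vanishes near $0$
and $\pi$ and has the jumps $J_i\ne0$ at $\xi_1<\dots<\xi_p$. There is $C_0>0$
such that
\[ \Big|\sum_{i=1}^pJ_i\cos k\xi_i\Big|\ge e^{-C_0k}\qquad\text{for all }k\ge1. \]
\end{assumption}

The sum equals $\pi kF_k/2$, where $F_k$ is the $k$th sine coefficient of $F$. For
given jump heights, the condition holds for almost all positions. Indeed, the set
of $\xi_1$ for which the sum has modulus below $\delta$ has measure
$O(\sqrt\delta)$, uniformly in $k$, so the Borel--Cantelli lemma applies. The
condition also holds for $F=1_{(1,2)}$, because
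$\cos k-\cos2k=2\sin(3k/2)\sin(k/2)$ and $\pi$ has a finite irrationality
exponent \cite{Ma}.

From now on we identify functions on $(0,\pi)$ with their odd extensions to
$\T=\R/2\pi\mathbb Z$, and we complexify spaces when needed. We set
$Q=(0,T)\times\T$ and
\[ Y=\{v\in L^2(0,T;H^2(\T))\cap H^1(0,T;L^2(\T)):v(0)=0\}. \]
The extension of $y$ is the unique real solution in $Y$ of the periodic version of
\eqref{eq:state}. By \eqref{eq:energy} and the equation, $\|y\|_Y$ is bounded on
bounded sets of controls.

\begin{lemma}\label{lem:content}
Let Assumption~\ref{ass:1d} hold.
\begin{enumerate}
\item[(a)] $\dist_W(\sin kx,W^{(1)}_\eps)\le\eps e^{Ck}$ for all $k\ge1$.
\item[(b)] For every $\gamma\in(0,\pi/2)$ there are $C>0$ and $\theta_0\in(0,1]$
such that $\dist_W((\mu^2-\Delta)^{-1}F,W^{(1)}_\eps)\le C\eps^{\theta_0}$ whenever
$|\arg\mu|\le\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
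By \cite{FR}, there are $\varphi_k\in L^2(0,T)$ with
$\int_0^T\varphi_k(t)e^{-j^2t}\dd t=\delta_{jk}$ for $j,k\ge1$ and
$\|\varphi_k\|_{L^2}\le e^{Ck}$. Then $\Y\varphi_k=F_k\sin kx$, and (a) follows from
\eqref{eq:P1}.

Let $\Pi$ be the projection onto $W^{(1)}_\eps$, and let
$G(s)=(I-\Pi)(s-\Delta)^{-1}F$. For $s>0$ we have
$G(s)=\int_0^\infty e^{-st}(I-\Pi)w(t)\dd t$. The integral over $(0,T)$ is $O(\eps)$
by \eqref{eq:P1}. So is the remaining one, because (a) gives
$\|(I-\Pi)w(t)\|_W\le C\eps\sum_ke^{Ck-k^2t}\le C\eps e^{-t}$ for $t\ge T$. Fix
$\gamma'\in(2\gamma,\pi)$. On the sector $|\arg s|\le\gamma'$ we have
$|s+k^2|\ge ck^2$, so $G$ is holomorphic there with $\|G\|_W\le C$. The three lines
theorem in the variable $\log s$ proves (b) with $\theta_0=1-2\gamma/\gamma'$.
\end{proof}

\begin{theorem}\label{thm:one}
Let Assumption~\ref{ass:1d} hold, and let $R>0$. Then, for $0<\eps\le1/2$ and
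$n\ge1$,
\[
 \sup_{\|u\|_{L^2}\le R}\E(y,W^{(1)}_\eps)\asymp|\log\eps|^{-7/2}
 \qquad\text{and}\qquad
 \sup_{\|u\|_{L^2}\le R}\E(y,W_n)\asymp n^{-7/4}.
\]
\end{theorem}
\begin{proof}
For the lower bounds we verify Assumption~\ref{ass:lower} for a small constant
control. For $u\equiv\eta$ we have $y=\eta D+O(\eta^3)$ uniformly, where
$D(t)=\int_0^tw(s)\dd s$. Note that $p\ge2$. If $D(\cdot,\xi_1)^2=D(\cdot,\xi_2)^2$
on $(0,T)$, then analyticity in $t$ gives $w(t,\xi_1)=\pm w(t,\xi_2)$ for all
$t>0$, with a fixed sign. Since no $F_k$ vanishes, $\sin k\xi_1=\pm\sin k\xi_2$ for
all $k$. The case $k=1$ forces the plus sign, and $k=2$ then gives $\xi_1=\xi_2$, a
contradiction. Hence Theorem~\ref{thm:lower} applies for small $\eta$.

For the upper bounds, let $v=y-d^{(1)}$ and $f=(y^3)_{xx}=3y^2y_{xx}+6yy_x^2$. The
bound on $\|y\|_Y$ gives $\|f\|_{L^2(Q)}\le C$. The sine coefficients satisfy
\[
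 \|d^{(1)}_k\|_{L^2(0,T)}\le Ck^{-3},\qquad
 \|v_k\|_{L^2(0,T)}\le bk^{-4}\|f_k\|_{L^2(0,T)}.
\]
In particular, $k^2\|y_k\|_{L^2(0,T)}\le C/k$. Let $\delta_h$ denote the spatial
difference with step $h>0$. Parseval's identity yields
$\|\delta_hy_{xx}\|_{L^2(Q)}\le C\sqrt h$. Moreover,
$\|\delta_hy\|_{L^\infty(Q)}\le C\sqrt h$, and for almost every time
\[ \|\delta_h(y_x^2)\|_{L^2(\T)}\le2\|y_x\|_{L^2(\T)}\|\delta_hy_x\|_{L^\infty(\T)}
   \le C\sqrt h\,\|y_{xx}\|_{L^2(\T)}. \]
Thus $\|\delta_hf\|_{L^2(Q)}^2\le Ch$. Averaging over $0<h<\pi/K$ gives
$\sum_{k>K}\|f_k\|_{L^2(0,T)}^2\le C/K$. The modes $k>K$ of $v$ therefore have norm
at most $CK^{-7/2}$ in $L^2(0,T;W)$. We approximate the other modes by
Lemma~\ref{lem:content}(a) and $d^{(1)}(t)$ by \eqref{eq:P1}. This gives
\[ \E(y,W^{(1)}_\eps)\le C\big(K^{-7/2}+\eps e^{CK}\big), \]
and we take $K=\lceil cL\rceil$ with $c$ small. Finally,
$\dim W^{(1)}_\eps\le CL^2$ by Proposition~\ref{prp:size} below, whose proof does
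not use this theorem. Hence $W^{(1)}_\eps\subset W_n$ for $L=c\sqrt n$ and large
$n$, which proves the bound in terms of $n$.
\end{proof}

\begin{remark}
Let $F=1_{(1,2)}$ and $u\equiv1$. Then $\E(y,W_n)\asymp n^{-7/4}$ for this single
trajectory, by Proposition~\ref{prp:examples} and Theorems~\ref{thm:lower}
and~\ref{thm:one}. The derivative $\partial_ty$ solves a linear heat equation with
a bounded potential and initial value $F$, so it lies in $L^2(0,T;W)$. By
\eqref{eq:state}, $y$ belongs to $L^2(0,T;H^3)$ on each of the three subintervals.
Quadratic finite elements with $n$ unknowns, on a quasi-uniform mesh that contains
the jump points, thus approximate $y$ with error $O(n^{-2})$. They are
asymptotically more accurate than the one-step basis of the same size.
\end{remark}

\section{The two-step basis on an interval}\label{sec:two}

Assumption~\ref{ass:1d} holds throughout this section. The space $\CC_\eps$ is
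designed to approximate $(d^{(1)})^3$. We show that it approximates the cube of
every function in a class that contains all states.

\subsection{Analyticity between the jumps}

The zeros of $\beta(x)=\prod_i(\cos x-\cos\xi_i)$ in $\T$ are simple and form the
jump set $\Xi=\{\pm\xi_1,\dots,\pm\xi_p\}$ of $F$. Let $\Phi_\tau$ be the flow of
$\dot x=\beta(x)$. For real $\tau$ it maps each arc of $\T\setminus\Xi$ onto itself,
so $F\circ\Phi_\tau=F$. Let $\A_\rho$ be the space of all $f\in H^1(\T)$ for which
$\tau\mapsto f\circ\Phi_\tau$ extends from $(-\rho,\rho)$ to a bounded holomorphic
map from the disc $|\tau|<\rho$ into $H^1(\T)$. We write $\|f\|_\rho$ for the
supremum of the norm of this map. Since $H^1(\T)$ is an algebra,
$\|fg\|_\rho\le C\|f\|_\rho\|g\|_\rho$. The next lemma is an application of the
parameter trick \cite{An}.

\begin{lemma}\label{lem:analytic}\mbox{}
\begin{enumerate}
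\item[(a)] For every $R>0$ there are $\rho,C>0$ such that $\|y(t)\|_\rho\le C$ for
all $t\in[0,T]$ and $\|u\|_{L^2}\le R$.
\item[(b)] There is $\rho_0>0$ such that the norm
$\|v\|_*=\|v\|_{\rho_0}+\|v\|_{H^{5/4}(\T)}$ satisfies
\[
 \|\Y\varphi\|_*\le C\|\varphi\|_{L^2},\qquad
 \Big\|\int_0^TS(t)f(t)\dd t\Big\|_*\le C\|f\|_{L^2(0,T;\A_{\rho_0})}
\]
for all $\varphi$ and all $f$ that are odd in $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Composition with $\Phi_\tau$ transforms $\partial_x^2$ into
$A_\tau=((\partial_x\Phi_\tau)^{-1}\partial_x)^2$. Because $\beta$ is entire,
$A_\tau\in\mathcal L(H^2(\T),L^2(\T))$ is holomorphic in $\tau$ near zero, and
$A_0=\partial_x^2$.

(a) The map $(\tau,v)\mapsto\partial_tv-A_\tau v+bv^3-Fu\in L^2(Q)$ is holomorphic
for small $\tau$ and $v\in Y$, and it vanishes at $(0,y)$. Its partial derivative
$\partial_t-\partial_x^2+3by^2:Y\to L^2(Q)$ at this point is invertible. The norm of
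the inverse and the bounds for the map on a fixed neighborhood of $(0,y)$ are
uniform for $\|u\|_{L^2}\le R$. The holomorphic implicit function theorem gives
$\rho=\rho(R)>0$ and a uniformly bounded holomorphic family of locally unique zeros
$y_\tau\in Y$, $|\tau|<\rho$. For real $\tau$, local uniqueness shows that $y_\tau$
is real. Then $y_\tau\circ\Phi_{-\tau}$ solves the original periodic problem, so
$y_\tau=y\circ\Phi_\tau$. The embedding $Y\hookrightarrow C([0,T];H^1(\T))$ yields
the claim.

(b) Choose $\rho_0$ so that $\partial_t-A_\tau:Y\to L^2(Q)$ has a uniformly bounded
inverse for $|\tau|<\rho_0$. Let $v=\int_0^TS(t)f(t)\dd t$. For real $\tau$, the
function $v\circ\Phi_\tau$ is the value at time $T$ of
$(\partial_t-A_\tau)^{-1}\big(f(T-\cdot)\circ\Phi_\tau\big)$, and this expression is
holomorphic in $\tau$. This bounds $\|v\|_{\rho_0}$. It also covers $f=\varphi F$,
since $F\circ\Phi_\tau=F$. Finally, $|v_k|\le k^{-1}\|f_k\|_{L^2(0,T)}$ gives
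$\|v\|_{H^{5/4}}\le C\|f\|_{L^2(0,T;H^{1/4})}$, and $F\in H^{1/4}(\T)$.
\end{proof}

For an arc $I=(\xi,\xi')$ of $\T\setminus\Xi$, lifted to $\R$, we define the rhombus
\[ D_\alpha(I)=\{x\in\mathbb C:|\arg(x-\xi)|<\alpha,\ |\arg(\xi'-x)|<\alpha\}. \]

\begin{lemma}\label{lem:rhombus}
For every $\rho>0$ there is $\alpha\in(0,\pi/4)$ such that, for all $f\in\A_\rho$
and all arcs $I$, the restriction $f|_I$ extends holomorphically to
$D_{2\alpha}(I)$ with $|f|\le C\|f\|_\rho$.
\end{lemma}
\begin{proof}
Fix $x_0\in I$ and let $G(s)=f(\Phi_s(x_0))$ for $s\in\R$. The identity
$G(s+\tau)=(f\circ\Phi_\tau)(\Phi_s(x_0))$ extends $G$ to the strip
$|\operatorname{Im}s|<\rho$, with $|G|\le C\|f\|_\rho$. On $I$ we have
$f(x)=G(s(x))$, where
\[ s(x)=\int_{x_0}^x\frac{\mathrm dz}{\beta(z)}
  =\frac{\log(x-\xi)}{\beta'(\xi)}+\frac{\log(\xi'-x)}{\beta'(\xi')}+s_0(x). \]
The function $s_0$ is holomorphic near $\overline I$ and real on $I$. For small
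$\alpha$ it follows that $|\operatorname{Im}s|\le C\alpha<\rho$ on $D_{2\alpha}(I)$.
\end{proof}

\subsection{Size of the bases}

Step 2 of Algorithm~\ref{alg} starts from $n^3$ products, but only $O(n)$ vectors
pass the cutoff.

\begin{proposition}\label{prp:size}
The spaces $W^{(1)}_\eps$, $\CC_\eps$, $W^{(2)}_\eps$, and $W^{(12)}_\eps$ have
dimension at most $CL^2$. For small $\eps$, $\dim W^{(1)}_\eps\ge cL^2$.
\end{proposition}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:sigma}. For the upper bounds, we claim
that every space $X$ of odd functions and every $\Lambda\ge2$ satisfy
\begin{equation}\label{eq:dim}
 \|v\|_{\rho_0}\le\Lambda\|v\|_H\ \text{ for all }v\in X
 \quad\Longrightarrow\quad\dim X\le C(\log\Lambda)^2.
\end{equation}
We use a geometric mesh as in \cite{GB}. Remove intervals of length
$c\Lambda^{-2}$ from both ends of each arc $I$. Divide the rest into
$O(\log\Lambda)$ intervals such that, for each of them, the concentric disc whose
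radius is the length of the interval lies in $D_{2\alpha}(I)$. On these intervals,
the Taylor polynomials of $v$ of degree $j$ have error at most
$C2^{-j}\|v\|_{\rho_0}$. Let $Z\subset H$ be the space of piecewise polynomials of
degree at most $C\log\Lambda$ that vanish on the removed intervals. Then
$\dist_H(v,Z)\le\|v\|_{\rho_0}/(2\Lambda)\le\|v\|_H/2$ for $v\in X$. The orthogonal
projection onto $Z$ is therefore injective on $X$, which proves \eqref{eq:dim}.

The same conclusion holds if $\|v\|_*\le\Lambda\|v\|_W$ on $X$. In that case, the
interpolation inequality $\|v\|_W\le C\|v\|_H^{1/5}\|v\|_{H^{5/4}}^{4/5}$ gives
$\|v\|_{\rho_0}\le C\Lambda^5\|v\|_H$.

By \eqref{eq:P2} and Lemma~\ref{lem:analytic}(b),
$\|v\|_*\le C\eps^{-1}\|v\|_W$ on $W^{(1)}_\eps$. Hence $n\le CL^2$, and
$\|\mathcal Pa\|_{\rho_0}\le Cn^{3/2}\eps^{-3}|a|\le C\eps^{-4}|a|$. Now
\eqref{eq:P2} gives $\|v\|_{\rho_0}\le C\eps^{-5}\|v\|_H$ on $\CC_\eps$. Since the
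$c_j$ are orthonormal in $H$, Lemma~\ref{lem:analytic}(b) yields
$\|\mathcal Z\varphi\|_*\le C\eps^{-5}\|\varphi\|$. Thus
$\|v\|_*\le C\eps^{-6}\|v\|_W$ on $W^{(2)}_\eps$. This bounds the dimensions of
$\CC_\eps$ and $W^{(2)}_\eps$, and
$W^{(12)}_\eps\subset W^{(1)}_\eps+W^{(2)}_\eps$.
\end{proof}

\subsection{Subspace approximation of the nonlinearity}

The one-step space approximates smooth cutoff functions, the step function $F$,
and a fixed combination of exponential layers at all jumps. A product of three
such functions isolates a layer on one side of one jump. This removes the
obstruction found in Lemma~\ref{lem:test}.

\begin{proposition}\label{prp:cubes}
For every $\rho>0$ there are $C,\theta>0$ such that all real odd $f\in\A_\rho$
satisfy
\[ \dist_H(f^3,\CC_\eps)\le C\eps^\theta\|f\|_\rho^3. \]
\end{proposition}
\begin{proof}
We may assume that $\|f\|_\rho\le1$ and that $\eps$ is small. Complex approximants
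suffice, since we can take real parts. Let $\alpha$ be as in
Lemma~\ref{lem:rhombus}, let $\gamma=(\pi-\alpha)/2$, and let $\theta_0$ be the
corresponding exponent in Lemma~\ref{lem:content}(b).

We call a function $g$ on $(0,\pi)$ \emph{resolved} if there is
$v\in W^{(1)}_\eps$ with
\[ \|g\|_{L^6}\le C,\qquad\|g-v\|_{L^6}\le C\eps^\theta,\qquad
   \|v\|_W\le C\eps^{-1/4}. \]
Here $g$ may depend on $\eps$, $f$, and a parameter $\mu$, but $C$ and $\theta$ may
not. Fixed linear combinations of resolved functions are resolved. If
$g_1,g_2,g_3$ are resolved, then
\begin{equation}\label{eq:product}
 \dist_H(g_1g_2g_3,\CC_\eps)\le C\eps^\theta.
\end{equation}
Indeed, $\|g_1g_2g_3-v_1v_2v_3\|_H\le C\eps^\theta$ by H\"older's inequality.
Moreover, $v_1v_2v_3=\mathcal Pa$ with $|a|=\prod_i\|v_i\|_W\le C\eps^{-3/4}$, so
\eqref{eq:P1} applies.

\emph{Step 1: smooth factors.}
Choose $r>0$ so that the intervals $[\xi_i-4r,\xi_i+4r]$ are disjoint and lie in
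$(0,\pi)$. For every integer $M\ge2$ there are even smooth functions
$\chi,\tilde\chi$ with values in $[0,1]$ and the following properties. The function
$\chi$ equals one on $[-r,r]$ and is supported in $[-2r,2r]$. The function
$\tilde\chi$ equals one on $[-2r,2r]$ and is supported in $[-3r,3r]$. Their
derivatives of order $j\le M$ are bounded by $(CM)^j$. These Ehrenpreis cutoffs
are obtained by convolving an indicator function with $M$ mollifiers of width
$r/M$; see \cite[Sec.\,1.4]{Ho}. We set
\[
 \chi_0=1-\sum_{\xi\in\Xi}\chi(\cdot-\xi)\ \text{ on }\T,\qquad
 \zeta_i=1-(1-\chi(\cdot-\xi_i))^3,\qquad\tilde\zeta_i=\tilde\chi(\cdot-\xi_i).
\]
On $(0,\pi)$ we then have
\begin{equation}\label{eq:split}
 f^3=(\chi_0f)^3+\sum_{i=1}^p\zeta_if^3.
\end{equation}
Let $g$ be the odd extension of one of the functions
\begin{equation}\label{eq:list}
 \chi_0f,\qquad\zeta_i,\qquad
 e^{-3r|\mu|}\,\tilde\zeta_i\,e^{-\mu(x-\xi_i)}\quad(\mu\in\mathbb C,\ |\mu|\le M).
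\end{equation}
The points $0$ and $\pi$ lie inside arcs of $\T\setminus\Xi$. Hence
Lemma~\ref{lem:rhombus} and Cauchy's estimates give $|f^{(j)}|\le C^{j+1}j!$ on the
whole support of $\chi_0$ in $\T$. By the Leibniz rule, there is $\Lambda\ge1$,
independent of $M$, with
$\|g^{(j)}\|_{L^\infty(\T)}\le\Lambda(\Lambda M)^j$ for $0\le j\le M$. The sine
coefficients of $g$ are thus at most $2\Lambda\min\{1,(\Lambda M/k)^M\}$.

Truncating the sine series at $K=\lceil e\Lambda M\rceil$ causes a uniform error of
at most $Ce^{-M}$. The truncated series has $W$-norm at most $CK$. By
Lemma~\ref{lem:content}(a), its $W$-distance from $W^{(1)}_\eps$ is at most
$C\eps e^{CK}$. We now fix $M=\lceil\eta L\rceil$ with $\eta>0$ so small that this
distance is $O(\eps^{1/2})$. Then all functions in \eqref{eq:list} are resolved.
This includes $\tilde\zeta_i$, for $\mu=0$.

\emph{Step 2: steps and layers.}
For $\mu\ne0$ with $|\arg\mu|\le\gamma$, let $F^\mu=\mu^2(\mu^2-\Delta)^{-1}F$. This
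is the convolution on $\R$ of the periodic function $F$ with
$\frac\mu2e^{-\mu|x|}$. Hence $\|F^\mu\|_{L^\infty}\le C$, and
\begin{equation}\label{eq:layers}
 F-F^\mu=\frac12\sum_\xi J_\xi\sgn(x-\xi)\,e^{-\mu|x-\xi|},
\end{equation}
where $\xi$ runs through all jump points in $\R$ and $J_\xi$ is the jump at $\xi$.
Set $P=\eps^{-\theta_0/8}$. We have $\|F^\mu\|_W\le C|\mu|^2$, and
Lemma~\ref{lem:content}(b) gives
$\dist_W(F^\mu,W^{(1)}_\eps)\le C|\mu|^2\eps^{\theta_0}$. Thus $F^\mu$ is resolved
for $|\mu|\le P$. By \eqref{eq:layers}, $\|F-F^P\|_{L^6}\le CP^{-1/6}$, so $F$ is
resolved as well. Consequently,
\[ h_i=J_i^{-1}\big(F-F(\xi_i-)\tilde\zeta_i\big)\qquad\text{and}\qquad
   \tilde\zeta_i-h_i \]
are resolved. On the support of $\zeta_i$ they equal $1_{x>\xi_i}$ and
$1_{x<\xi_i}$, respectively.

\emph{Step 3: one-sided exponentials.}
Fix $i$, write $\xi=\xi_i$, and let $E_\mu=\zeta_i1_{x>\xi}\,e^{-\mu(x-\xi)}$. We
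claim that, for some $\kappa>0$,
\begin{equation}\label{eq:exp}
 \dist_H(E_\mu,\CC_\eps)\le C\eps^\theta\qquad
 \text{if }|\mu|\le\kappa L\text{ or }|\arg\mu|\le\gamma.
\end{equation}
For $|\mu|\le M$ we write
$E_\mu=\zeta_i\cdot h_i\cdot\tilde\zeta_ie^{-\mu(x-\xi)}$. By \eqref{eq:product},
the distance is at most $Ce^{3r|\mu|}\eps^\theta$. This proves the claim for
$|\mu|\le\kappa L$ if $\kappa$ is small. Next let $|\arg\mu|\le\gamma$ and
$\kappa L\le|\mu|\le P$. All other jump points have distance at least $r$ from the
support of $\zeta_i$, so \eqref{eq:layers} gives
\[ E_\mu=\zeta_i\cdot h_i\cdot2J_i^{-1}(F-F^\mu)+O(e^{-c|\mu|}) \]
uniformly in $x$. The three factors are resolved, and
$e^{-c|\mu|}\le\eps^{c\kappa}$. For $|\mu|\ge P$ in the sector, it suffices that
$\|E_\mu\|_H\le C|\mu|^{-1/2}$.

\emph{Step 4: superposition.}
Let $I=(\xi,\xi')$ be the arc to the right of $\xi$. We split $f^3$ into
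contributions of the two endpoints by Cauchy's formula, a device also used for
reachable states of the heat equation \cite{DE}. Since $f^3$ is bounded and
holomorphic in $D_{2\alpha}(I)$,
\[ f(x)^3=\frac1{2\pi\mathrm i}\oint_{\partial D_\alpha(I)}
   \frac{f(z)^3}{z-x}\dd z,\qquad x\in I. \]
Put $\mu_\pm(s)=se^{\pm\mathrm i\gamma}$. On the side $z=\xi+te^{\pm\mathrm i\alpha}$
we have
\[
 \frac1{x-z}=e^{\pm\mathrm i\gamma}\int_0^\infty
 e^{-\mu_\pm(s)(x-\xi)}e^{\mu_\pm(s)(z-\xi)}\dd s,\qquad
 \big|e^{\mu_\pm(s)(z-\xi)}\big|=e^{-st\sin(\alpha/2)}.
\]
We treat the two sides at $\xi'$ in the same way and integrate in $z$ first. This
gives
\[
 f(x)^3=\sum_\pm\int_0^\infty\Big(a_\pm(s)e^{-\mu_\pm(s)(x-\xi)}
 +\tilde a_\pm(s)e^{-\mu_\pm(s)(\xi'-x)}\Big)\dd s,\qquad
 |a_\pm(s)|+|\tilde a_\pm(s)|\le\frac C{1+s}.
\]
Multiply this identity by $\zeta_i1_{x>\xi}$. The first exponential becomes
$E_{\mu_\pm(s)}$, whose norm is at most $Cs^{-1/2}$. The second becomes
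$E_{-\mu_\pm(s)}$ times a number of modulus at most one, and this product has norm
at most $Ce^{-cs}$. We apply \eqref{eq:exp} to the first function for all $s$ and
to the second for $s\le\kappa L$. Both functions are then within
$C\min\{\eps^\theta,s^{-1/2}\}$ of $\CC_\eps$ for all $s>0$. Therefore
\[
 \dist_H(\zeta_i1_{x>\xi}f^3,\CC_\eps)\le
 C\int_0^\infty\frac{\min\{\eps^\theta,s^{-1/2}\}}{1+s}\dd s\le CL\eps^\theta.
\]
The part to the left of $\xi$ is handled in the same way, with
$\tilde\zeta_i-h_i$ in place of $h_i$. The remaining term $(\chi_0f)^3$ of
\eqref{eq:split} is covered by \eqref{eq:product}. Decreasing $\theta$ absorbs the
factor $L$.
\end{proof}

\subsection{Projection and Galerkin errors}

\begin{theorem}\label{thm:two}
Let Assumption~\ref{ass:1d} hold. Let $X=W^{(12)}_\eps$ be the output of
Algorithm~\ref{alg}, and let $N=\dim X$. Then $N\le C|\log\eps|^2$. For every $R>0$
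there are $C_R,c_R,\theta_R>0$ such that all controls with $\|u\|_{L^2}\le R$
satisfy
\[
 \max_{0\le t\le T}\|y(t)-\Pi_Xy(t)\|_W+\|y-y_X\|_{L^2(0,T;W)}
 \le C_R\,\eps^{\theta_R}\le C_R\,e^{-c_R\sqrt N}.
\]
No sequence of $N$-dimensional spaces achieves such a bound with $c_R\sqrt N$
replaced by a function that grows faster than $\sqrt N$.
\end{theorem}
\begin{proof}
The bound on $N$ is Proposition~\ref{prp:size}, and it implies the second
inequality. The last claim is Proposition~\ref{prp:width}.

Let $f(s)$ be the $H$-orthogonal projection of $y(s)^3$ onto $\CC_\eps$.
Lemma~\ref{lem:analytic}(a) and Proposition~\ref{prp:cubes} give
$\|y(s)^3-f(s)\|_H\le C\eps^\theta$ for all $s$. By Duhamel's formula and
\eqref{eq:linear}, $y(t)$ is within $C\eps^\theta$ in $W$ of
\[ d^{(1)}(t)-b\int_0^tS(s)f(t-s)\dd s=\Y\varphi+\mathcal Z\tilde\varphi. \]
Here $\varphi(s)=1_{s<t}\,u(t-s)$ and
$\tilde\varphi_j(s)=-b1_{s<t}\,(f(t-s),c_j)_H$. Thus $\|\varphi\|\le R$ and
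$\|\tilde\varphi\|\le b\|y^3\|_{L^2(0,T;H)}\le C$. By \eqref{eq:P1}, the two summands
are within $C\eps$ of their projections onto $W^{(1)}_\eps$ and $W^{(2)}_\eps$,
respectively. These projections have bounded norms by \eqref{eq:linear}. Applying
\eqref{eq:P1} to step 4 of the algorithm shows that their sum is within $C\eps$ of
$X$. This proves the estimate for the projection error.

For the Galerkin error, let $v=y-y_X$ and $\tilde v=y-\Pi_Xy$. Since
$v(t)-\tilde v(t)\in X$,
\[
 (\partial_tv,v)_H+\|v\|_W^2+b(y^3-y_X^3,v)_H
 =(\partial_tv,\tilde v)_H+(v,\tilde v)_W+b(y^3-y_X^3,\tilde v)_H.
\]
The cubic term on the left is nonnegative, and $v(0)=0$. We integrate in time and
use \eqref{eq:energy} for $y$ and $y_X$. This gives
$\|v\|_{L^2(0,T;W)}^2\le C\|\tilde v\|_{L^2(0,T;W)}\le C\eps^\theta$.
\end{proof}

\begin{remark}
The accuracy of the space is not explained by the accuracy of the second Newton
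iterate $y^{(2)}=d^{(1)}+d^{(2)}$. For $u\equiv\eta\to\infty$, the norms of $y$ and
$d^{(1)}$ are $O(\eta)$, while $d^{(2)}$ is $\eta^3$ times a fixed nonzero function.
The first term in \eqref{eq:MU} then exceeds $\|y\|$ by an arbitrarily large
factor. Theorem~\ref{thm:two} still gives convergence for each fixed $\eta$.
\end{remark}

\begin{remark}
Some condition on $F$ is needed to remove the Newton term. For $F=\sin x$, which
violates Assumption~\ref{ass:1d}, we have
$W^{(12)}_\eps\subset\spn\{\sin x,\sin3x\}$ for every $\eps$. For
$u\equiv\eta\to0$,
\[ y=\eta a\sin x+\eta^3(a_1\sin x+a_3\sin3x)+O(\eta^5), \]
where $a'+a=1$ and $a_3'+9a_3=ba^3/4$ with zero initial values. The coefficient of
$\sin5x$ in $y^3$ is $-\frac34\eta^5a^2a_3+O(\eta^7)$. Hence
$\E(y,W^{(12)}_\eps)\ge c\eta^5$ for small $\eta$, uniformly in $\eps$. This is the
order of $\|y-y^{(2)}\|$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

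For the cubic heat equation on an interval, with an actuator that satisfies
Assumption~\ref{ass:1d}, the second simplified Newton step changes the type of
convergence. Without it, the worst-case error has the exact order $n^{-7/4}$ and
decreases only logarithmically with the POD cutoff. With it, the error is bounded
by a power of the cutoff, the basis grows by at most a constant factor, and the
resulting root-exponential rate is optimal up to the constant in the exponent.

All results concern the initial value and linearization point zero and the
undiscretized equation. In particular, they do not cover the experiment in
\cite[Sec.\,6]{MU}, which uses a nonzero steady state on an L-shaped domain. In
dimensions two and three we have proved only the lower bounds. Whether two Newton
steps give a superalgebraic rate there remains open.

\end{document}
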